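# A Sharp Threshold for Selecting N Correct Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $y=X\beta^*+\varepsilon$, where $X$ is an $n\times m$ Gaussian design and $\beta^*$ has $s\approx m^\theta$ equal nonzero entries. How many observations are needed to name $N$ features that are all correct, when $N$ may be far smaller than $s$, or even equal to one?

We determine the threshold, including its constant. Write $n\approx 2cs\log m$, and let $S$ be the signal-to-noise ratio. The largest attainable $N$ is

$$m^{\theta-(1-\sqrt\rho)_+^2+o(1)},\qquad \rho=\begin{cases}cS/(1+S)&\text{if } c\log(1+S)<1-\theta,\\ cS&\text{if } c\log(1+S)>1-\theta,\end{cases}$$

where a negative exponent means that not even one feature can be named. In the first case no estimator is asymptotically correlated with $\beta^*$. Polynomially many correct features can nevertheless be available, and ranking by marginal correlation is optimal among all methods.

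The proof rests on a reduction. Any selector that improves on the marginal exponent can be turned, with polynomially many calls, into an estimator that has constant correlation with the whole signal. The reduction also gives the sharp threshold for polynomial-time selection, assuming the conjectured threshold for polynomial-time recovery.

**Keywords:** feature selection, sparse signal recovery, multi-stage, marginal screening, all-or-nothing phenomenon

## 1. Introduction

The multi-stage Dantzig selector of Liu, Wonka, and Ye (2012) maintains a set of candidate features that grows by one at each stage. Their Theorems 3 and 4 give conditions under which the first $N$ candidates all belong to the true support. This goal differs from support recovery and from estimation: no false feature is tolerated, but almost all true features may be missed.

Their method is motivated by an exchange between two tasks. Correct features improve the estimate of the signal, and an improved estimate exposes further correct features. Before anything has been estimated, the obvious rule is

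$$\textbf{Screening}\qquad \text{select the } N \text{ features with the largest values of } X_j^Ty.$$

This suggests two questions. What is the largest $N$ that any method can deliver, in particular when the data are too few to estimate the signal at all? And is signal recovery the *only* way to improve on screening, or could a method find extra features while learning essentially nothing about the rest?

### 1.1 Contributions

We answer both questions for Gaussian designs. Specifically, we show: 1) a selector that beats the exponent of screening yields an estimator with constant correlation with $\beta^*$, at a polynomial cost and with an arbitrarily small reduction in noise; 2) the number of correct features that can be selected has the exponent displayed in the abstract; 3) for any fixed $N$, the critical number of observations is

$$2s\log m\cdot\min\left\{(1-\sqrt\theta)^2\,\frac{1+S}{S},\ \frac{1-\theta}{\log(1+S)}\right\};\tag{1}$$

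and 4) under the usual conjecture on the hardness of recovery, one or two rounds of screening are optimal among polynomial-time methods. Only the last statement is conditional.

### 1.2 Related Work

The closest work is that of Su (2018), who studied the rank of the first false variable on the paths of the LASSO, least angle regression, and forward stepwise regression. His formula for strong signals is our screening exponent in the limit $S\to\infty$, but it concerns those three algorithms. Zhu and Wu (2021) studied when the early part of the best subset path contains no false variable. Our converse results apply to every method.

Screening was analyzed by Fan and Lv (2008) and Genovese et al. (2012). Exponents of the form $(1-\sqrt\rho)^2$ are familiar from the Gaussian sequence model (Donoho and Jin, 2004) and from regression with $n$ polynomially larger than $s$ (Ji and Jin, 2012). There the other true features add no appreciable noise, and lower bounds can be proved by revealing them. This approach, also used by Ndaoud and Tsybakov (2020), leads to $\rho=cS$. It cannot give $cS/(1+S)$.

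The curve $c\log(1+S)=1-\theta$ is the known threshold for recovering most of the support (Scarlett and Cevher, 2017). Below it, the mean squared error is asymptotically that of the zero estimator. This all-or-nothing phenomenon was proved in different parameter ranges by Reeves et al. (2019a) and Luneau et al. (2020). It does not settle our question, because the normalized squared error is insensitive to $o(s)$ features.

Efficient recovery is believed to require $cS/(1+S)\ge1-\theta$. This is the threshold of approximate message passing (Reeves et al., 2019b; see also Takeuchi, 2024). Further evidence for a computational barrier was given by Gamarnik and Zadik (2022) and Bandeira et al. (2022).

Our proof borrows three devices. The use of artificial null features follows Wu et al. (2007) and Barber and Candès (2015). The Brownian argument is in the tradition of Neveu (1976), Lehec (2013), and Eldan (2018). Measuring the response of a procedure to injected noise goes back at least to Breiman (1992).

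### 1.3 Definitions, Notations, and Basic Assumptions

All limits are taken along a sequence of sizes $(m,s,n)$ with $m\to\infty$. We write $X_j$ for a column of $X$, $\bar H$ for the complement of an index set $H$, and $1_H$ for its indicator vector. The norm $\|\cdot\|$ is Euclidean, and $\Pi$ is the projection onto the unit ball. The noise variance is normalized to one.

**Assumption 1** *The constants $\theta\in(0,1)$, $c>0$, and $S>0$ are fixed, with $s=m^{\theta+o(1)}$ and $n=(2c+o(1))s\log m$. The entries of $X$ are independent $N(0,1/n)$, the support $F$ is a uniformly random set of size $s$, and $\varepsilon\sim N(0,I_n)$. These three objects are independent. We observe $X$ and $y=X\beta^*+\varepsilon$, where $\beta^*=a1_F$ and $a=\sqrt{Sn/s}$.*

An *$N$-selector* is a measurable, possibly randomized rule that maps $(X,y)$ to a set of $N\ge1$ indices. It *succeeds* if this set is contained in $F$. We always write $N=m^{\nu+o(1)}$ with $0\le\nu\le\theta$.

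An estimator $\hat\beta$ achieves *weak recovery* if $\|\hat\beta\|\le1$ and

$$\liminf\ E\langle\hat\beta,\beta^*\rangle/\|\beta^*\|>0.$$

Procedures may know all model parameters. Running time counts operations on real numbers and draws of uniform or Gaussian variables. Finally, we define

$$\rho_0=\frac{cS}{1+S},\qquad \rho_1=cS,\qquad \psi(\rho)=\theta-(1-\sqrt\rho)_+^2 .$$

### 1.4 Organization

Section 2 describes the algorithms, and Section 3 states the results. Section 4 evaluates them in an example, and Section 5 concludes. Appendix A proves the reduction. Appendix B proves the remaining theorems.

## 2. The Selection and Recovery Algorithms

The first algorithm uses recovery to improve selection. It fits the signal on most of the features and screens the others against the residual.

**Algorithm 1** Residual Screening

1. Hold out the features $H=\{1,\dots,\lfloor m/\log m\rfloor\}$.
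2. Choose a pilot set $F_0\subset\bar H$ of size $s$. The *best subset pilot* minimizes $\|y-aX1_{F_0}\|$. The *screening pilot* takes the $s$ largest values of $X_j^Ty$ in $\bar H$.
3. Return the $N$ indices $j\in H$ with the largest values of $X_j^T(y-aX1_{F_0})$.

The other two algorithms go in the opposite direction. They treat a given $N$-selector for $m$ features as a black box, and they operate on data with $m_0=\lfloor m/2\rfloor$ features.

We first define the *guarded selector* $\hat F(X,y)$. Append $m-m_0$ independent $N(0,I_n/n)$ dummy columns to $X$, permute all columns uniformly, run the selector, and undo the permutation. Return the selected set if it contains no dummy, and return $\varnothing$ otherwise.

Below, $X^{j\leftarrow x}$ denotes $X$ with column $j$ replaced by $x/\sqrt n$. Algorithm 2 takes a selected feature and finds the direction in which a change of its column most increases its chance of being selected.

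**Algorithm 2** Direction from a Selector

1. Compute $\hat F(X,y)$. If it is empty, return $0$. Otherwise draw $j$ uniformly from it.
2. Draw $t$ uniformly from $(0,1)$, and draw independent $Z_0,\dots,Z_{m^4}\sim N(0,I_n)$. Set $x=t\sqrt nX_j+\sqrt{t(1-t)}Z_0$.
3. Using independent runs of the guarded selector, compute
$$g=\frac1{m^4\sqrt{1-t}}\sum_{i=1}^{m^4}Z_i\,\mathbf 1\left\{j\in\hat F\big(X^{j\leftarrow x+\sqrt{1-t}Z_i},y\big)\right\}.$$
4. Return the component $w$ of $\Pi(mg)$ orthogonal to $y$.

Algorithm 3 converts such directions into an estimate. Its input has signal-to-noise ratio $S'>S$. We rescale $y$ so that the nonzero coefficients equal $a=\sqrt{Sn/s}$ and the noise variance is $S/S'<1$. Fix $\delta\in(0,1)$ small enough that

$$\tau^2:=1-\frac{\delta S+S/S'}{1-\delta}>0.\tag{2}$$

**Algorithm 3** Recovery from a Selector

1. Draw an independent matrix $X'$ distributed as $X$, and an independent $\zeta\sim N(0,\tau^2I_n)$.
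2. Run Algorithm 2 on $\tilde X=\sqrt{1-\delta}X+\sqrt\delta X'$ and $\tilde y=y/\sqrt{1-\delta}+\zeta$ to obtain $w$.
3. Set $\xi=-n^{-1/2}\langle w,\zeta\rangle X'^Tw$.
4. Repeat steps 1–3 independently $m^2$ times, average the vectors $\xi$, and apply $\Pi$.

## 3. Main Results

### 3.1 Motivation

Consider the statistic $\sqrt nX_j^Tw$, where the unit vector $w$ is computed from $y$ and the other columns. For a false feature it is standard Gaussian. For a true feature its mean is about $a\langle w,\varepsilon\rangle/\sqrt n$.

The choice $w=y/\|y\|$ gives the mean $\sqrt{2\rho_0\log m}$. The oracle choice $w=\varepsilon/\|\varepsilon\|$ would give $\sqrt{2\rho_1\log m}$. With mean $\sqrt{2\rho\log m}$, about $m^{\psi(\rho)}$ true features exceed all false ones. Among these linear rules, therefore, an improvement on screening requires a better estimate of the noise than $y$ provides. We will show that the same is true of arbitrary rules.

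### 3.2 Feature Selection

We begin with the positive results, which use standard arguments.

**Theorem 1** *Let Assumption 1 hold.*

*(1) If $\nu<\psi(\rho_0)$, screening succeeds with probability tending to one.*

*(2) If $\nu<\psi(\rho_1)$, Algorithm 1 succeeds with probability tending to one in each of two cases: with the best subset pilot when $c\log(1+S)>1-\theta$, and with the screening pilot when $\rho_0>1-\theta$.*

### 3.3 Signal Recovery

The next theorem is the main result. It assumes no stability, smoothness, or structure of the selector.

**Theorem 2** *Let Assumption 1 hold and let $\nu>\psi(\rho_0)$. Suppose that an $N$-selector succeeds with probability at least a constant $p>0$. Then, for every fixed $S'>S$, Algorithm 3 achieves weak recovery in the model with sizes $(\lfloor m/2\rfloor,s,n)$ and signal-to-noise ratio $S'$. It makes $O(m^6)$ calls to the selector and otherwise runs in polynomial time.*

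For example, suppose that $\rho_0<(1-\sqrt\theta)^2$. A method that finds *one* true feature with probability $0.01$ then yields an estimator with constant correlation with the entire $s$-sparse signal.

**Remark 3** *Equal coefficients are not essential to Theorem 2. Let $\beta^*$ be a uniformly random permutation of a fixed vector with $s$ nonzero entries, $\|\beta^*\|^2=Sn$, and $\|\beta^*\|_\infty^2\le LSn/s$ for a constant $L$. The same proof applies with $\rho_0,\rho_1$ replaced by $L\rho_0,L\rho_1$. In Lemmas 7 and 8, one uses $\beta_j^*/\sqrt n$ in place of $b$.*

### 3.4 The Sharp Threshold

Where weak recovery is impossible, Theorem 2 becomes a lower bound for all selectors.

**Theorem 4** *Let Assumption 1 hold with $c\log(1+S)\ne1-\theta$. Set $\rho=\rho_0$ if $c\log(1+S)<1-\theta$, and $\rho=\rho_1$ otherwise.*

*(1) If $\nu<\psi(\rho)$, some $N$-selector succeeds with probability tending to one.*

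*(2) If $\nu>\psi(\rho)$, the success probability of every $N$-selector tends to zero.*

Taking $\nu=0$ gives (1). Indeed, $\psi(\rho)>0$ exactly when $\rho>(1-\sqrt\theta)^2$. This is automatic in the second regime, where $\rho_1>1-\theta$.

### 3.5 Polynomial-Time Selection

The following assumption formalizes the conjecture mentioned in Section 1.2. It is unproved, and it is used only in part (1) of the next theorem.

**Assumption 2** *If Assumption 1 holds with $\rho_0<1-\theta$, then no randomized polynomial-time estimator achieves weak recovery.*

**Theorem 5** *Let Assumption 1 hold.*

*(1) Suppose that $\rho_0<1-\theta$ and that Assumption 2 holds. If $\nu>\psi(\rho_0)$, the success probability of every polynomial-time $N$-selector tends to zero. Thus screening attains the best polynomial-time exponent.*

*(2) If $\rho_0>1-\theta$, Algorithm 1 with the screening pilot attains the exponent of Theorem 4 in polynomial time.*

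### 3.6 Comparison with the Multi-Stage Dantzig Selector

Theorem 4 of Liu et al. (2012) is a sufficient condition for selecting $N$ correct features. It relies on an $\ell_\infty$ condition, which calls for about $s^2\log m$ Gaussian observations. In our random model, the transition occurs at the scale $s\log m$.

The candidate set of the multi-stage Dantzig selector or LASSO is an $N$-selector. When $c\log(1+S)<1-\theta$, it cannot beat the screening exponent for any tuning parameter or number of stages. If it beat that exponent anywhere in the larger region $\rho_0<1-\theta$, then polynomially many convex programs would achieve weak recovery below the conjectured threshold. We do not claim that those two algorithms attain the exponents above.

## 4. Numerical Example

Take $\theta=1/2$ and $S=1$. One correct feature becomes available at $n\approx0.34\,s\log m$. Weak recovery becomes possible only at $1.44\,s\log m$, and the screening pilot works beyond $2s\log m$. The table evaluates the critical exponent $\nu$ from our formulas; it is not a simulation.

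| $n/(s\log m)$ | 0.2 | 0.5 | 1.0 | 1.4 | 1.5 | 2.1 |
|---|---|---|---|---|---|---|
| All selectors | none | 0.082 | 0.250 | 0.333 | 0.482 | 0.500 |
| Polynomial time | none | 0.082 | 0.250 | 0.333 | 0.350 | 0.500 |

Only the entry $0.350$ depends on Assumption 2.

## 5. Conclusion

We have determined how many correct features can be selected under a Gaussian design with equal coefficients, away from the critical boundaries. Selection can begin well before recovery is possible. Until recovery is possible, screening is optimal, because any better selector would itself recover the signal. The complete threshold for unequal coefficients, where recovery may proceed through several levels, remains open.

## Appendix A.

The proof of Theorem 2 has four steps. Lemma 6 shows that the guarded selector rarely accepts a null column. Lemmas 7 and 8 show that it can then accept many true columns only if its gradient is well aligned with the noise. Lemma 9 shows that Algorithm 2 finds this alignment. A Gaussian conditioning argument then proves the theorem.

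In both appendices we write

$$G=\sqrt nX,\qquad b=a/\sqrt n=\sqrt{S/s},\qquad V=1+S.$$

Thus $y=b\sum_{j\in F}G_j+\varepsilon$ and $a^2=(2\rho_1+o(1))\log m$.

In Lemmas 6–9, the data have $m_0$ features and signal-to-noise ratio $S$. After the dummies are added and the columns are permuted, the data follow the model with $m$ features. Hence the event $\{\hat F\subset F,\ |\hat F|=N\}$ has exactly the success probability of the given selector.

**Lemma 6** *Let $J\subset\{1,\dots,m_0\}$ be fixed with $|J|\ge m/4$. Consider any law of $(X,y)$ under which the columns in $J$ are independent $N(0,I_n/n)$ vectors, independent of $y$ and the other columns. Then $P(j\in\hat F)\le2/m$ for every $j\in J$.*

**Proof** Let $D$ be the set of dummies, so that $|D|\ge|J|$. The columns in $J\cup D$ are exchangeable, and the selector receives the columns in a uniformly random order. Before the dummy check, the selected part of $J\cup D$ is therefore uniform given its size $k$. It avoids $D$ with probability at most $2^{-k}$. Thus $E|\hat F\cap J|\le\max_kk2^{-k}=1/2$, and symmetry gives $P(j\in\hat F)\le1/(2|J|)$. ■

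For each $j$, let $f_j(x)$ be the probability that $j\in\hat F(X^{j\leftarrow x},y)$, taken over the internal randomness of the guarded selector only. The function $f_j$ is determined by $y$ and the other columns $X_{-j}$. For $t<1$, define

$$u_j(t,x)=\frac1m+E_Z\,f_j(x+\sqrt{1-t}Z),\qquad Z\sim N(0,I_n).$$

Let $B^j_t$ be $tG_j$ plus an independent standard Brownian bridge on $[0,1]$. Then $B^j$ is a standard Brownian motion in $\mathbb R^n$ with $B_1^j=G_j$. The bridges are independent of the randomness used to compute $\hat F$. Put

$$w_j(t)=\Pi\big(m\nabla u_j(t,B^j_t)\big),\qquad \mu^j_t=\frac{b\,\big(\varepsilon+b(B^j_1-B^j_t)\big)}{1+b^2(1-t)},\qquad K_j=\int_0^1\langle w_j(t),\mu^j_t\rangle^2dt.$$

The next lemma is a form of Hölder's inequality for a Gaussian shift in which only the component of the shift along the gradient is charged.

**Lemma 7** *For large $m$, every $q\in(0,1)$, and every $j\in F$,*

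$$E\left[\mathbf 1\{j\in\hat F\}\exp\left(-\frac{qK_j}{2(1-q)}\right)\,\Big|\,F\right]\le e^{1/8}(3/m)^q.$$

**Proof** Condition on $F$ and drop the index $j$ from $B,u,f,w,\mu$. Let $z=bB_1+\varepsilon$, and let $\mathcal G_t$ be generated by $X_{-j}$, $z$, and $(B_r)_{r\le t}$. Since $y=z+b\sum_{i\in F\setminus\{j\}}G_i$, the function $f$ is $\mathcal G_0$-measurable.

We may extend $B$ as a Brownian motion to time $T=1+b^{-2}$ with $B_T-B_1=\varepsilon/b$. Then $z=bB_T$ and $\mu_t=(B_T-B_t)/(T-t)$. By the stochastic differential equation of the Brownian bridge,

$$W_t=B_t-\int_0^t\mu_r\,dr$$

is a $\mathcal G_t$-Brownian motion on $[0,1]$.

For $t<1$, the function $u$ is smooth and satisfies $\partial_tu+\frac12\Delta u=0$. Write $U_t=u(t,B_t)$ and $v_t=\nabla u(t,B_t)/U_t$. Itô's formula gives

$$\frac{d(U_t^q)}{U_t^q}=q\langle v_t,dW_t\rangle+\left(q\langle v_t,\mu_t\rangle-\frac{q(1-q)}2\|v_t\|^2\right)dt.\tag{3}$$

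By the definition of $\Pi$, we have $v_t=w(t)\max\{\|v_t\|,1/(mU_t)\}$. Let $h_t=\max\{\|v_t\|,1\}$ and $\kappa_t=|\langle w(t),\mu_t\rangle|$. Since $mU_t\ge1$, we have $\langle v_t,\mu_t\rangle\le h_t\kappa_t$. Also $\|v_t\|^2\ge h_t^2-1$. The drift in (3) is therefore at most

$$qh_t\kappa_t-\frac{q(1-q)}2(h_t^2-1)\le\frac{q\kappa_t^2}{2(1-q)}+\frac18.$$

It follows that

$$M_t=U_t^q\exp\left(-\frac t8-\frac q{2(1-q)}\int_0^t\kappa_r^2\,dr\right)$$

is a nonnegative local supermartingale, and hence a supermartingale, on $[0,1)$.

For fixed $f$, martingale convergence shows that $U_t\to1/m+f(B_1)$ almost surely under Wiener measure as $t\to1$. Given $\mathcal G_0$, the law of $(B_t)_{t\le1}$ has density proportional to $\exp(-\|z-bB_1\|^2/2)$ with respect to Wiener measure. The same limit therefore holds under this law. Since $(1/m+f)^q\ge f$, Fatou's lemma and Jensen's inequality give

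$$E\left[f(G_j)\exp\left(-\frac{qK_j}{2(1-q)}\right)\right]\le e^{1/8}E\,U_0^q\le e^{1/8}(EU_0)^q.$$

On the left, $f(G_j)$ is the conditional probability of $j\in\hat F$ given $X$, $\varepsilon$, and the bridges. On the right, $EU_0-1/m$ is the probability of selecting $j$ after its column has been replaced by a fresh one, with $y$ unchanged. Lemma 6 applies with $J=\bar F\cup\{j\}$ and gives $EU_0\le3/m$. ■

We measure the alignment of the gradient with the noise by

$$Q_j=\frac1n\int_0^1\langle w_j(t),\varepsilon\rangle^2dt.$$

**Lemma 8** *Fix $\rho>0$ with $\psi(\rho)<\nu$. The number of $j\in F\cap\hat F$ with $Q_j\le\rho/\rho_1$ is $o_P(N)$.*

**Proof** Since $\nu\le\theta$, we have $\rho<1$. Let $\mathcal E$ be the event that $\|B_1^j-B_t^j\|\le2\sqrt n$ for all $j\in F$ and $t\in[0,1]$. Lévy's maximal inequality and Gaussian concentration give $P(\mathcal E)\ge1-2se^{-n/2}\to1$. On $\mathcal E$, Minkowski's inequality gives

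$$\sqrt{K_j}\le a\sqrt{Q_j}+2b^2\sqrt n=a\sqrt{Q_j}+o(1).$$

Thus $Q_j\le\rho/\rho_1$ implies $K_j\le(2\rho+o(1))\log m$. Apply Lemma 7 with $q=1-\sqrt\rho$. The expectation of the count on $\mathcal E$ is at most

$$s\,e^{1/8}(3/m)^q\,m^{q\rho/(1-q)+o(1)}=m^{\theta-(1-\sqrt\rho)^2+o(1)}=o(N).$$

Markov's inequality completes the proof. ■

**Lemma 9** *Under the hypotheses of Theorem 2, there is a constant $\gamma>0$ such that, for large $m$, the output of Algorithm 2 satisfies*

$$\|w\|\le1,\qquad \langle w,y\rangle=0,\qquad E\langle w,\varepsilon\rangle^2\ge\gamma n.$$

**Proof** The first two claims hold by construction. Choose $\rho>\rho_0$ with $\psi(\rho)<\nu$. Since $\rho_0/\rho_1=1/V$, the constant

$$\gamma_0=\tfrac12\left(\sqrt{\rho/\rho_1}-V^{-1/2}\right)$$

is positive. Let $P_\perp$ be the orthogonal projection onto $y^\perp$. Define $Q_j^\perp$ like $Q_j$, with $P_\perp w_j(t)$ in place of $w_j(t)$. For all $j$,

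$$\sqrt{Q_j}\le\frac{|\langle y,\varepsilon\rangle|}{\sqrt n\,\|y\|}+\sqrt{Q_j^\perp},$$

and the first term on the right tends to $V^{-1/2}$ in probability. By Lemma 8, with probability at least $p-o(1)$ the set $\hat F$ has $N$ elements and at least half of them satisfy $Q_j^\perp\ge\gamma_0^2$.

Let $j$ and $t$ be drawn as in Algorithm 2. Put $w^\circ=P_\perp w_j(t)$, with $w^\circ=0$ when $\hat F$ is empty. Then

$$E\langle w^\circ,\varepsilon\rangle^2\ge(p-o(1))\gamma_0^2n/2.$$

It remains to control the sampling error. The point $x$ in Algorithm 2 has the conditional law of $B^j_t$, so we may take $x=B_t^j$. Given the data, $j$, $t$, and $x$, the vector $g$ has mean $\nabla u_j(t,x)$ and mean squared error at most $n/(m^4(1-t))$. Both $\Pi$ and $P_\perp$ are 1-Lipschitz. Hence

$$E\big[\|w-w^\circ\|\,\big|\,X,F,\varepsilon\big]\le\int_0^1\frac{\sqrt n}{m\sqrt{1-t}}\,dt=\frac{2\sqrt n}m\to0.$$

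Since $|\langle w,\varepsilon\rangle^2-\langle w^\circ,\varepsilon\rangle^2|\le2\|\varepsilon\|^2\|w-w^\circ\|$, the claim holds with $\gamma=p\gamma_0^2/3$. ■

**Proof of Theorem 2:** The input is $y=X\beta^*+\varepsilon_0$, where $\varepsilon_0\sim N(0,(S/S')I_n)$. Consider one repetition of Algorithm 3, and set $X''=\sqrt\delta X-\sqrt{1-\delta}X'$. The matrices $\tilde X$ and $X''$ are independent, each has the law of $X$, and

$$X=\sqrt{1-\delta}\,\tilde X+\sqrt\delta X'',\qquad X'=\sqrt\delta\,\tilde X-\sqrt{1-\delta}X''.$$

Consequently,

$$\tilde y=\tilde X\beta^*+\tilde\varepsilon,\qquad \tilde\varepsilon=\frac{\sqrt\delta X''\beta^*+\varepsilon_0}{\sqrt{1-\delta}}+\zeta.$$

Given $\beta^*$, we have $X''\beta^*\sim N(0,SI_n)$. By (2), $\tilde\varepsilon$ is standard Gaussian and independent of $(\tilde X,\beta^*)$. Lemma 9 therefore applies to $(\tilde X,\tilde y)$.

Condition on $\beta^*$, $\tilde X$, $\tilde\varepsilon$, and the internal randomness of Algorithm 2. This fixes $w$. The vectors $\zeta$ and $X''\beta^*$ have conditional means $\tau^2\tilde\varepsilon$ and $S\sqrt{\delta/(1-\delta)}\,\tilde\varepsilon$. Hence the conditional mean of $X'\beta^*$ is

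$$\sqrt\delta\,(\tilde X\beta^*-S\tilde\varepsilon)=\sqrt\delta\,(\tilde y-V\tilde\varepsilon).$$

Gaussian conditioning does not increase variances. Thus $\langle w,\zeta\rangle$ and $\langle w,X'\beta^*\rangle$ have conditional variances at most $1$ and $S$, and conditional covariance at most $\sqrt S$ in absolute value. Using $\langle w,\tilde y\rangle=0$, we obtain

$$E\langle\xi,\beta^*\rangle\ge n^{-1/2}\left(\sqrt\delta\,V\tau^2\,E\langle w,\tilde\varepsilon\rangle^2-\sqrt S\right)\ge\sqrt\delta\,V\tau^2\gamma\sqrt n-o(1).\tag{4}$$

Let $\bar\xi=E[\xi\mid X,y]$. For every unit vector $h$,

$$|\langle h,\bar\xi\rangle|\le n^{-1/2}\,E\|\zeta\|\;E\|X'h\|\le\tau\le1,$$

so $\|\bar\xi\|\le1$. Also $E[\|\xi\|^2\mid X,y]\le n^{-1}E\|\zeta\|^2\,E\operatorname{tr}(X'^TX')\le m$. The average of $m^2$ repetitions therefore has mean squared distance at most $1/m$ from $\bar\xi$. Applying $\Pi$ does not increase this distance, so the output satisfies $E\|\hat\beta-\bar\xi\|\le m^{-1/2}$.

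Finally, $\xi$ and $\beta^*$ are conditionally independent given $(X,y)$, so $E\langle\bar\xi,\beta^*\rangle=E\langle\xi,\beta^*\rangle$. Dividing (4) by $\|\beta^*\|=\sqrt{Sn}$ gives

$$\liminf\frac{E\langle\hat\beta,\beta^*\rangle}{\|\beta^*\|}\ge\frac{\sqrt\delta\,V\tau^2\gamma}{\sqrt S}>0.$$

The number of calls to the selector is at most $m^2(m^4+1)$. ■

## Appendix B.

We now return to the model with $m$ features. Lemma 10 analyzes screening against a general direction. Lemmas 11 and 12 establish the all-or-nothing phenomenon for our full parameter range. They follow known ideas, namely random coding bounds as in Scarlett and Cevher (2017) and an area argument as in Reeves et al. (2019a).

**Lemma 10** *Let $H$ be a fixed index set with $|H|\ge\lfloor m/\log m\rfloor$, and let the unit vector $w$ be a function of $(y,X_{\bar H})$. Put*

$$k=|F\cap H|,\qquad z=\varepsilon+b\sum_{j\in F\cap H}G_j,\qquad \mu=\frac{b\langle z,w\rangle}{1+kb^2}.$$

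*Suppose that $\mu/\sqrt{2\log m}\to\sqrt\rho$ in probability and that $\nu<\psi(\rho)$. Then, with probability tending to one, the $N$ largest values of $T_j=\langle G_j,w\rangle$ over $j\in H$ all come from $F$.*

**Proof** Chebyshev's inequality gives $k=(1+o_P(1))s|H|/m$. Condition on $(F,X_{\bar H},z)$, which fixes $y$ and $w$. The variables $T_j$ with $j\in H\setminus F$ are independent standard Gaussians. With probability tending to one, they are all below $\sqrt{2\log m}$.

The variables $T_j$ with $j\in F\cap H$ are jointly Gaussian, with common mean $\mu$ and covariance $I-b^2\mathbf 1\mathbf 1^T/(1+kb^2)$. Adding one independent $N(0,b^2/(1+kb^2))$ variable to all of them makes them independent. Thus

$$T_j=\mu+g_j+o_P(1),\qquad j\in F\cap H,\tag{5}$$

where the $g_j$ are independent standard Gaussians and the error term is common to all $j$.

Fix $\rho'<\rho$ with $\psi(\rho')>\nu$. The number of $g_j$ above $(1-\sqrt{\rho'})_+\sqrt{2\log m}$ is conditionally binomial with mean $m^{\psi(\rho')+o_P(1)}$. With probability tending to one, this number exceeds $N$ and all the corresponding $T_j$ exceed $\sqrt{2\log m}$. ■

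**Lemma 11** *Suppose that $c\log V>1-\theta$. For every $x_0\in(0,1)$ there is an $\eta>0$ such that, with probability tending to one, every set $F'$ of size $s$ with $\|y-aX1_{F'}\|^2\le(1+\eta)n$ satisfies $|F'\setminus F|\le x_0s$.*

**Proof** Condition on $F$. For $I\subset F$ with $|F\setminus I|=xs$, the vector $r_I=y-aX1_I$ is $N(0,(1+xS)I_n)$. There are $2^s=e^{o(n)}$ subsets $I$. With probability tending to one, all of them satisfy $\|r_I\|^2\ge(1-\eta)(1+xS)n$.

Condition on $(X_F,\varepsilon)$ in this event. If $F'\cap F=I$, then $Z=aX1_{F'\setminus F}$ is $N(0,xSI_n)$. Markov's inequality applied to $\exp(-\|r_I-Z\|^2/2)$ gives

$$P\big(\|r_I-Z\|^2\le(1+\eta)n\big)\le\frac{e^{(1+\eta)n/2}}{(1+xS)^{n/2}}\exp\left(-\frac{\|r_I\|^2}{2(1+xS)}\right)\le e^{\eta n}V^{-xn/2},$$

where we used $1+xS\ge V^x$. For each $x\ge x_0$, the number of sets $F'$ is at most

$$2^s\left(\frac{em}{x_0s}\right)^{xs}=\exp\big((x(1-\theta)+o(1))s\log m\big).$$

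The total probability is therefore at most

$$s\exp\Big(\big[2c\eta-x_0(c\log V-1+\theta)+o(1)\big]s\log m\Big),$$

which tends to zero when $\eta$ is small. ■

**Lemma 12** *If $c\log V<1-\theta$, no estimator achieves weak recovery.*

**Proof** Suppose that $\|\hat\beta\|\le1$ and $E\langle\hat\beta,\beta^*\rangle\ge\gamma\|\beta^*\|$ for a constant $\gamma\in(0,1)$. Averaging over its internal randomness, we may assume that $\hat\beta$ is a function of the data. The vector $v=\gamma\sqrt s\,\hat\beta$ satisfies $E\|v-1_F\|^2\le(1-\gamma^2)s$.

The data consist of rows $(g_i,y_i)$ with $g_i\sim N(0,I_m)$ and $y_i=b\langle g_i,1_F\rangle+\varepsilon_i$. Let $V'=1+(1-\gamma^2)S<V$. Choose $c'>(1-\theta)/\log V$ so close to this value that

$$c\log V+(c'-c)\log V'<1-\theta.\tag{6}$$

Add new rows with the same $F$, up to a total of $n'=\lceil2c's\log m\rceil$. Given $g_i$ and the earlier rows, the mutual information between $F$ and $y_i$ is at most $\frac12\log E(y_i-\hat y_i)^2$, for any predictor $\hat y_i$ based on these variables. Use $\hat y_i=0$ for $i\le n$ and $\hat y_i=b\langle g_i,v\rangle$ for $i>n$. The chain rule gives

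$$I(F;\text{all rows})\le\big(c\log V+(c'-c)\log V'+o(1)\big)s\log m.$$

On the other hand, the $n'$ rows satisfy Assumption 1 with parameters $(\theta,c',S)$. For any fixed $x_0>0$, Lemma 11 shows that the best fitting set of size $s$ has at most $x_0s$ errors with probability tending to one. At most $2^sm^{x_0s}$ supports are that close to a given set. Fano's inequality therefore bounds the conditional entropy of $F$ by $(x_0+o(1))s\log m$.

The entropy of $F$ is $(1-\theta+o(1))s\log m$. Hence the information is at least $(1-\theta-x_0-o(1))s\log m$, which contradicts (6) for small $x_0$. ■

**Proof of Theorem 1:** For part (1), use Lemma 10 with all features in $H$ and $w=y/\|y\|$. Here $z=y$ and $\mu=b\|y\|/V=(1+o_P(1))\sqrt{2\rho_0\log m}$.

For part (2), let $H$ be as in Algorithm 1, so that $k=o_P(s)$. We first show that $|F_0\setminus F|=o_P(s)$ for each pilot.

For the best subset pilot, replace $F\cap H$ by the first $k$ indices outside $F\cup H$. The resulting set lies in $\bar H$. Given $F$, its residual is $N(0,(1+2kb^2)I_n)$. The squared residual of $F_0$ is therefore at most $(1+o_P(1))n$, and Lemma 11 applies for every $x_0$.

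For the screening pilot, fix $\rho'\in(1-\theta,\rho_0)$ and consider the statistics $\langle G_j,y\rangle/\|y\|$. The expected number of false features above $\sqrt{2\rho'\log m}$ is at most $m^{1-\rho'}=o(s)$. By (5), applied as in part (1), only $o_P(s)$ true features are below this level. Together with $k=o_P(s)$, this proves the claim.

Since $n\asymp s\log m$, the Gaussian operator norm bound and a union bound give a constant $C$ such that $\|Xh\|\le C\|h\|$ for all $2s$-sparse $h$, with probability tending to one. Hence $r=y-aX1_{F_0}$ satisfies $\|r-\varepsilon\|^2=o_P(a^2s)=o_P(n)$. Likewise $\|z-\varepsilon\|^2=o_P(n)$.

The direction $w=r/\|r\|$ is a function of $(y,X_{\bar H})$, and it gives $\mu=(1+o_P(1))a$. Lemma 10 applies with $\rho=\rho_1$. ■

**Proof of Theorem 4:** Part (1) follows from Theorem 1.

For part (2), suppose first that $\nu>\psi(\rho_1)$. Choose $\rho'>\rho_1$ with $\psi(\rho')<\nu$, and form the guarded selector as in Appendix A. With probability tending to one, every $j$ satisfies $Q_j\le\|\varepsilon\|^2/n\le\rho'/\rho_1$. Lemma 8 gives $|\hat F\cap F|=o_P(N)$, so the success probability tends to zero.

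It remains to treat $c\log(1+S)<1-\theta$ and $\nu>\psi(\rho_0)$. If the success probability does not tend to zero, pass to a subsequence on which it is at least some $p>0$. Choose $S'>S$ with $c\log(1+S')<1-\theta$. Theorem 2 gives weak recovery for the sizes $(\lfloor m/2\rfloor,s,n)$. This model satisfies Assumption 1 with parameters $(\theta,c,S')$, which contradicts Lemma 12. ■

**Proof of Theorem 5:** For part (1), repeat the last argument with $S'>S$ chosen so that $cS'/(1+S')<1-\theta$. Algorithm 3 then runs in polynomial time, which contradicts Assumption 2.

For part (2), note that $c\log(1+S)\ge\rho_0>1-\theta$. The exponent in Theorem 4 is thus $\psi(\rho_1)$, and Theorem 1(2) applies. ■

## References

A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. In *NeurIPS*, 2022.

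R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Annals of Statistics*, 43(5), 2015.

L. Breiman. The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *Journal of the American Statistical Association*, 87, 1992.

D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32(3), 2004.

R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis*, 28, 2018.

J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B*, 70(5), 2008.

D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Annals of Statistics*, 50(2), 2022.

C. R. Genovese, J. Jin, L. Wasserman, and Z. Yao. A comparison of the lasso and marginal regression. *Journal of Machine Learning Research*, 13, 2012.

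P. Ji and J. Jin. UPS delivers optimal phase diagram in high-dimensional variable selection. *Annals of Statistics*, 40(1), 2012.

J. Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49(3), 2013.

J. Liu, P. Wonka, and J. Ye. A multi-stage framework for Dantzig selector and LASSO. *Journal of Machine Learning Research*, 13:1189–1219, 2012.

C. Luneau, J. Barbier, and N. Macris. Information theoretic limits of learning a sparse rule. In *NeurIPS*, 2020.

M. Ndaoud and A. B. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. *IEEE Transactions on Information Theory*, 66(4), 2020.

J. Neveu. Sur l'espérance conditionnelle par rapport à un mouvement brownien. *Annales de l'Institut Henri Poincaré B*, 12(2), 1976.

G. Reeves, J. Xu, and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. In *COLT*, 2019a.

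G. Reeves, J. Xu, and I. Zadik. All-or-nothing phenomena: From single-letter to high dimensions. In *IEEE CAMSAP*, 2019b.

J. Scarlett and V. Cevher. Limits on support recovery with probabilistic models: An information-theoretic framework. *IEEE Transactions on Information Theory*, 63(1), 2017.

W. J. Su. When is the first spurious variable selected by sequential regression procedures? *Biometrika*, 105(3), 2018.

K. Takeuchi. Generalized approximate message-passing for compressed sensing with sublinear sparsity. arXiv:2409.06320, 2024.

Y. Wu, D. D. Boos, and L. A. Stefanski. Controlling variable selection by the addition of pseudovariables. *Journal of the American Statistical Association*, 102, 2007.

Z. Zhu and S. Wu. On sure early selection of the best subset. arXiv:2107.06939, 2021.
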